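\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{\noindent\textbf{Proof.}}{\quad$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\oD}{\overline{D}}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Fixed domain approximation and arbitrary volume loads in linear elasticity}
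\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fixed domain method of Murea and Tiba for compliance minimization, the stiffness and the volume load are multiplied by a regularized Heaviside function of a level function $g$. The approximating states were known to converge weakly, on a subsequence, if the load vanishes outside the body. For nonnegative Poisson ratio, we prove strong convergence and a uniform stability estimate for every square integrable load. In a smooth domain or a convex polygon, the result covers each $\mathcal{C}^2$ function $g$ that is noncritical on its zero set and defines a Lipschitz body, whatever its critical points in the void. For every negative Poisson ratio the statement is false, even for smooth $g$ and constant load. The cost may blow up while the states converge, and we find its exact exponential rate under self-weight.

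\textbf{Keywords: fixed domain method; minimal compliance; self-weight; Poisson ratio}
\end{abstract}

\section{Regularized compliance in linear elasticity}

Consider a bounded Lipschitz domain $D\subset\R^2$ and a function $g\in\mathcal{C}(\oD)$. The elastic body is
$$
\Omega=\mathrm{int}\{\bx\in D;\ g(\bx)\ge0\},
$$
and the rest of $D$ is the void. Throughout, $\Omega$ is a connected Lipschitz domain, $g>0$ a.e.\ in $\Omega$, and $g<0$ in $\oD\setminus\oO$. The body is clamped on $\Gamma_D\ne\emptyset$ and loaded on $\Gamma_N$. These are disjoint, relatively open parts of $\partial D$ contained in $\partial\Omega$.

We write $\|\cdot\|_{0,G}$ and $\|\cdot\|_{1,G}$ for the $L^2$ and $H^1$ norms on $G$. The strain and the stress are
$$
\be(\bv)=\tfrac12\left(\nabla\bv+(\nabla\bv)^T\right),\qquad
\sigma(\bv)=\lambda(\nabla\cdot\bv)\mathbf{I}+2\mu\,\be(\bv),
$$
with constants $\mu>0$ and $\lambda>-\mu$. Thus $\sigma(\bv):\be(\bv)$ is comparable with $|\be(\bv)|^2$. The Poisson ratio $\nu=\lambda/(2\lambda+2\mu)$ has the sign of $\lambda$.

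Let $V$ and $W$ be the subspaces of $(H^1(\Omega))^2$ and $(H^1(D))^2$ whose elements vanish on $\Gamma_D$. For $\ff\in(L^2(D))^2$ and $\bh\in(L^2(\Gamma_N))^2$, the displacement $\by\in V$ is defined by
\begin{equation}\label{state}
\int_\Omega\sigma(\by):\be(\bv)\,d\bx=\int_\Omega\ff\cdot\bv\,d\bx+\int_{\Gamma_N}\bh\cdot\bv\,ds,\quad\forall\bv\in V.
\end{equation}
The cost is the compliance plus a multiple $\ell>0$ of the area:
$$
J=\int_\Omega\ff\cdot\by\,d\bx+\int_{\Gamma_N}\bh\cdot\by\,ds+\ell\,\mathrm{meas}(\Omega).
$$

Murea and Tiba \cite{MT} transfer this problem to $D$ by means of the weight
$$
\rho_\eps=H^\eps(g),\qquad
H^\eps(r)=\begin{cases}1-\frac12e^{-r/\eps},&r\ge0,\\ \frac12e^{r/\eps},&r<0,\end{cases}
\qquad 0<\eps\le1.
$$
Put $a_\eps(\bu,\bv)=\int_D\rho_\eps\,\sigma(\bu):\be(\bv)\,d\bx$ and $\en{\bv}=a_\eps(\bv,\bv)^{1/2}$. Their state $\by^\eps\in W$ and their cost are given by
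\begin{gather}
a_\eps(\by^\eps,\bv)=\int_D\rho_\eps\,\ff\cdot\bv\,d\bx+\int_{\Gamma_N}\bh\cdot\bv\,ds,\quad\forall\bv\in W,\label{stateeps}\\
J^\eps=\en{\by^\eps}^2+\ell\int_D\rho_\eps\,d\bx.\label{costeps}
\end{gather}

The approximation result behind the method is \cite[Proposition 2.2]{MT}. It states, for $\lambda>0$, that $\by^\eps|_\Omega\to\by$ weakly in $H^1(\Omega)$ on a subsequence. Its proof replaces $\ff$ by zero in the void. As observed in \cite[Remark 2.2]{MT}, every admissible body must then contain the support of $\ff$, which rules out self-weight. General loads are treated there only for a discontinuous substitute of $H^\eps$, to which the gradient formula does not apply.

Here we remove the restriction on the load. Suppose, for instance, that $D$ is of class $\mathcal{C}^1$ or a convex polygon, that $g\in\mathcal{C}^2(\oD)$, and that $\nabla g\ne0$ where $g=0$. If $\lambda\ge0$, our main result, Theorem \ref{main}, gives
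\begin{equation}\label{goal}
\|\by^\eps\|_{1,\Omega}\le C\left(\|\ff\|_{0,D}+\|\bh\|_{0,\Gamma_N}\right),
\qquad\lim_{\eps\to0}\|\by^\eps-\by\|_{1,\Omega}=0
\end{equation}
for all $\ff$ and $\bh$, with $C$ independent of $\eps$. By Example 1, this assertion fails for every $\lambda\in(-\mu,0)$. Hence \emph{the states converge for all such data if and only if the Poisson ratio is nonnegative}. An energy bound cannot give (\ref{goal}), because $\en{\by^\eps}$ may grow exponentially (Proposition \ref{cost}).

The closest other results concern the diffuse domain method for scalar equations, where the weight is a function of the signed distance. Rates for weights that vanish away from the body are proved in \cite{BES}. Exponential tails and arbitrary extensions of the load are allowed in \cite{ALS}, in the presence of a positive zero order term. Smoothed interfaces between elastic phases of positive stiffness are studied in \cite{ADDM}, and Korn inequalities for a fixed Gibbs weight in \cite{CDHMM}. The difficulty in (\ref{stateeps}) is of another kind. A negative local maximum of $g$ is a loaded island that rests on exponentially softer material, and no zero order term holds it in place. A related effect of self-weight in density methods is described in \cite{BD}.

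\section{The problem in fixed domain and its limit}

The letters $C$, $c$ denote positive constants independent of $\eps$.

For $t<0$, let $U_t$ be the connected component of $\{\bx\in\oD;\ g(\bx)>t\}$ that contains $\oO$. It is relatively open in $\oD$, we have $g=t$ on $\overline{U}_t\setminus U_t$, and $\overline{U}_t\subset U_{t'}$ for $t'<t$. If $t<\min g$, then $U_t=\oD$. For $\bx\in\oD\setminus\oO$, set
$$
m(\bx)=\sup\{t<0;\ \bx\in U_t\}\le g(\bx).
$$
This is the level to which one has to descend in order to go from $\bx$ to the body.

A point $\bx\in\oD$ is called \emph{regular} if $g$ is the restriction of a $\mathcal{C}^1$ function near $\bx$ and $\nabla g(\bx)\neq0$. If $\bx\in\partial D$, we also require that $\partial D$ be $\mathcal{C}^1$ near $\bx$ and that the tangential derivative of $g$ at $\bx$ be nonzero. The other points form a compact set. Therefore the set $S$ of negative values taken by $g$ at these points is closed in $(-\infty,0)$. Put
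$$
\omega(t)=\mathrm{meas}\left(S\cap(t,0)\right),\quad t<0.
$$
We use one hypothesis at the zero level and one in the void.

\begin{itemize}
\item[(A)] Each zero of $g$ in $\oD$ has a neighborhood $O$ and two linearly independent vectors $\bz_1,\bz_2$ with the following property. For $\bx\in O\cap D$ and $i=1,2$, the segment $[\bx,\bx+\bz_i]$ lies in $D$, $g\ge g(\bx)$ on it, and $\bx+\bz_i\in\Omega$.
\item[(B)] $\omega(m(\bx))<2|g(\bx)|$ for every $\bx\in\oD\setminus\oO$.
\end{itemize}

\begin{remark}\label{hyp}
Let $\partial D$ be piecewise $\mathcal{C}^1$ and $g\in\mathcal{C}^2(\oD)$. The critical values of a $\mathcal{C}^2$ function of two variables, or of a $\mathcal{C}^1$ function of one variable, form a null set \cite{Sard}. So $\omega\equiv0$ and (B) holds.

If moreover $\nabla g\neq0$ on $\{g=0\}$ and $g$ does not vanish at a reentrant corner of $D$, then (A) holds too. Indeed, a zero $\bx_0$ of $g$ is the vertex of an open truncated cone contained in $\Omega$. Since $g\geq0$ there, $\nabla g(\bx_0)\cdot\bz>0$ for all directions $\bz$ of this cone. These directions are interior to the tangent cone of $D$ at $\bx_0$, which is convex. Any two short independent vectors among them satisfy (A).

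Finally, $\omega(t)\le|t|$. Hence (B) also holds for every continuous $g$ with $m>2g$.
\end{remark}

We begin with the information contained in the energy.

\begin{proposition}\label{energy}
Let $t<0$ and $\delta>0$.

i) For all $\bv\in W$, we have $\|\bv\|_{1,\Omega}\le C\en{\bv}$ and $\|\bv\|_{0,U_t}\le Ce^{(\delta-t)/(2\eps)}\en{\bv}$.

ii) There is a Lipschitz function $\zeta:\oD\to[0,1]$, independent of $\eps$, such that $\zeta=0$ on $\oO$, $\zeta=1$ outside $U_t$, and $\nabla\zeta=0$ a.e.\ outside $U_t\cap\{g\le t+\delta\}$.

iii) Under (A), $\oO$ has a relatively open neighborhood $O_*$ in $\oD$ such that $\|\rho_\eps^{1/2}\bv\|_{0,O_*}\le C\en{\bv}$ for all $\bv\in W$.
\end{proposition}

\begin{pf}
i) The first bound is Korn's inequality in $V$, since $\rho_\eps\ge1/2$ in $\Omega$. For a bounded Lipschitz domain $G$ and a nonempty open $G'\subset G$, Korn's inequality also has the form
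$$
\|\bv\|_{1,G}\le C\left(\|\be(\bv)\|_{0,G}+\|\bv\|_{0,G'}\right).
$$
Cover $\overline{U}_t$ by finitely many open neighborhoods $O_k$ of its points, such that each $O_k\cap D$ is a Lipschitz domain on which $g>t-\delta$. As $\overline{U}_t$ is connected, each of these domains is joined to $\Omega$ by a chain of overlapping ones. We apply the inequality along the chains and use $\rho_\eps\ge\frac12e^{(t-\delta)/\eps}$.

ii) If $U_t=\oD$, take $\zeta=0$. Otherwise $F=\oD\setminus U_t$ is compact and disjoint from $\oO$, and $g=t$ on $F\cap\overline{U}_t$. Take $\zeta=(1-\mathrm{dist}(\cdot,F)/r)_+$ with $r$ small.

iii) Let $O$ and $\bz=\bz_i$ be as in (A). For smooth $\bv$ and $\bx\in O\cap D$,
$$
\bv(\bx)\cdot\bz=\bv(\bx+\bz)\cdot\bz-\int_0^1\be(\bv)(\bx+r\bz)\,\bz\cdot\bz\,dr.
$$
Since $\rho_\eps(\bx)\le\rho_\eps(\bx+r\bz)\le1$, we get
$$
\|\rho_\eps^{1/2}\bv\cdot\bz\|_{0,O\cap D}\le C\left(\|\bv\|_{0,\Omega}+\en{\bv}\right).
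$$
This extends to $(H^1(D))^2$ by density, and the two vectors $\bz_i$ control both components of $\bv$. Let $O_*$ be the union of $\{g>0\}$ and of finitely many sets $O\cap\oD$ covering $\{g=0\}$. Part i) ends the proof.
\end{pf}

The sign of $\lambda$ enters only through the following Liouville property. The Airy equation for exponentially graded materials and its explicit characteristic roots are classical, see Delale and Erdogan \cite{DE}.

\begin{proposition}\label{liouville}
Let $\lambda\ge0$, $0<s<1$ and $\bb\in\R^2\setminus\{0\}$. Let $\Pi$ be either $\R^2$ or a half-plane whose boundary is not orthogonal to $\bb$. Assume that $\bu\in(H^1_{loc}(\overline{\Pi}))^2$ satisfies
\begin{gather*}
\int_\Pi e^{\bb\cdot\bx}\sigma(\bu):\be(\bv)\,d\bx=0,\quad\forall\bv\in(\mathcal{C}_c^\infty(\R^2))^2,\\
\|\bu\|_{0,B(\bx,1)\cap\Pi}\le Ce^{-s\bb\cdot\bx},\quad\forall\bx\in\overline{\Pi}.
\end{gather*}
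Then $\bu=0$.
\end{proposition}

\begin{pf}
Choose coordinates such that $b_1>0$ and, in the second case, $\Pi=\{x_2>0\}$. The system $\nabla\cdot\sigma(\bu)+\sigma(\bu)\bb=0$ and the boundary condition $\sigma(\bu)\bn=0$ have constant coefficients. By local elliptic regularity, $\bu$ is smooth in $\overline{\Pi}$ and each of its derivatives is $O(e^{-s\bb\cdot\bx})$.

The tensor $T=e^{\bb\cdot\bx}\sigma(\bu)$ is divergence free, and it is $O(e^{(1-s)\bb\cdot\bx})$ together with its derivatives. The same bounds hold for
$$
\varphi(\bx)=\int_0^\infty r\,T_{22}(x_1-r,x_2)\,dr.
$$
From $\nabla\cdot T=0$ we obtain
$$
\partial_2\varphi=-\int_0^\infty T_{12}(x_1-r,x_2)\,dr,\qquad
(\partial_{11}\varphi,\partial_{12}\varphi,\partial_{22}\varphi)=(T_{22},-T_{12},T_{11}).
$$
In particular, $\varphi=\partial_2\varphi=0$ on $\partial\Pi$.

We have $2\mu\,\be(\bu)=e^{-\bb\cdot\bx}(T-\nu(\mathrm{tr}\,T)\mathbf{I})$. The compatibility relation $\partial_{22}e_{11}+\partial_{11}e_{22}=2\partial_{12}e_{12}$ therefore reads
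$$
\sum_{i,j}(\partial_i-b_i)(\partial_j-b_j)\left(\partial_{ij}\varphi-\nu\delta_{ij}\Delta\varphi\right)=0.
$$
Set $P=\Delta-\bb\cdot\nabla$ and $Q=b_1\partial_2-b_2\partial_1$. Since $\sum_i(\partial_i-b_i)^2\Delta=P^2+Q^2$, the equation is $(1-\nu)P^2\varphi=\nu Q^2\varphi$, that is,
$$
(P+\gamma Q)(P-\gamma Q)\varphi=0,\qquad\gamma=\sqrt{\lambda/(\lambda+2\mu)}.
$$
The number $\gamma$ is real because $\lambda\geq0$. The function $\phi=e^{-(1-s)\bb\cdot\bx}\varphi$ and its derivatives are bounded, and
\begin{equation}\label{factor}
(\Delta+\mathbf{c}_+\cdot\nabla-k)(\Delta+\mathbf{c}_-\cdot\nabla-k)\phi=0,\qquad k=s(1-s)|\bb|^2>0,
\end{equation}
with real vectors $\mathbf{c}_\pm$. The Fourier symbol of each factor has real part at most $-k$. If $\Pi=\R^2$, the Fourier transform gives $\phi=0$.

In the half-plane, let $\widehat\phi(\xi,x_2)$ be the distributional Fourier transform in $x_1$. Each factor in (\ref{factor}) becomes a quadratic polynomial in $\partial_2$ with no root on the imaginary axis. At $\xi=0$ its roots are real and of opposite signs. By continuity, the factors are
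$$
(\partial_2-p_\pm(\xi))(\partial_2-q_\pm(\xi)),\qquad\mathrm{Re}\,q_\pm<0<\mathrm{Re}\,p_\pm.
$$
The roots of each factor are simple, hence smooth in $\xi$.

Suppose that a family $Y(x_2)$, $x_2\geq0$, is bounded in $\mathcal{D}'(\R)$ and solves $\partial_2Y=p_\pm Y$. Then $Y=0$, since for $\eta\in\mathcal{D}(\R)$
$$
\langle Y(x_2),\eta\rangle=\langle Y(x_2+R),e^{-Rp_\pm}\eta\rangle\to0\quad\hbox{as }R\to\infty.
$$
Using this twice, we find $(\partial_2-q_+)(\partial_2-q_-)\widehat\phi=0$. The Cauchy data at $x_2=0$ vanish, so $\phi=0$ again.

In both cases $T=0$, so $\bu$ is a rigid motion. It tends to zero as $x_1\to+\infty$ on every horizontal line in $\Pi$, and hence it vanishes.
\end{pf}

Next, we examine how a load applied to the body displaces the void. For $L\in V'$ with $\|L\|_{V'}\le1$, define $\bu_L^\eps\in W$ by
\begin{equation}\label{adjoint}
a_\eps(\bu_L^\eps,\bv)=L(\bv|_\Omega),\quad\forall\bv\in W.
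\end{equation}
The following estimate plays the role that the maximum principle has for scalar equations. It shows that exponential growth can occur only across the levels in $S$. The use of a logarithmic limit and of a touching test function is borrowed from the theory of viscosity solutions, see \cite{EI}.

\begin{proposition}\label{growth}
Let $\lambda\ge0$, $t<0$ and $\delta>0$. Then, with $C$ independent of $L$ and $\eps$,
$$
\|\bu_L^\eps\|_{0,U_t}\le C\exp\left(\frac{\omega(t)/2+\delta}{\eps}\right).
$$
In particular, if $S$ is a null set, then $\|\bu_L^\eps\|_{0,D}\le C_\delta\,e^{\delta/\eps}$ for every $\delta>0$.
\end{proposition}

\begin{pf}
Consider the nonincreasing function
$$
n(t)=\limsup_{\eps\to0}\ \eps\log\Big(1+\sup_{\|L\|\le1}\|\bu_L^\eps\|_{0,U_t}\Big),\quad t<0.
$$
By Proposition \ref{energy} i), $\en{\bu_L^\eps}\le C$ and $0\le n(t)\le|t|/2$. It suffices to prove that $n(t)\le\omega(t)/2$.

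\emph{Step 1. The function $n$ is Lipschitz with constant $1/2$.}
Let $\bu=\bu_L^\eps$ and let $\zeta$ be given by Proposition \ref{energy} ii). For $\bv=\zeta^2\bu$, the right-hand side of (\ref{adjoint}) is zero. The Cauchy--Schwarz inequality yields
$$
\en{\zeta\bu}\le C\|\rho_\eps^{1/2}|\nabla\zeta|\,\bu\|_{0,D}\le Ce^{(t+\delta)/(2\eps)}\|\bu\|_{0,U_t}.
$$
For $t'<t$, apply Proposition \ref{energy} i) to $\zeta\bu$, which equals $\bu$ outside $U_t$. We get
$$
\|\bu\|_{0,U_{t'}}\le Ce^{(t-t'+2\delta)/(2\eps)}\|\bu\|_{0,U_t}.
$$
As $\delta$ is arbitrary, $n(t')\le n(t)+(t-t')/2$.

Consequently $n(t)=\int_t^0|n'|$ with $|n'|\le1/2$. It remains to show that $n'(t_0)=0$ at each point of differentiability $t_0\notin S$. Assume instead that $n'(t_0)=-s$, with $0<s\le1/2$.

\emph{Step 2. A weighted maximum near the level $t_0$.}
Take a continuous nondecreasing function $\eta$, with $\eta(0)=0$, such that near $t_0$
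$$
|n(t)-n(t_0)+s(t-t_0)|\le|t-t_0|\,\eta(|t-t_0|).
$$
The function
$$
\psi(t)=s(t-t_0)-(t-t_0)^2-\int_0^{2|t-t_0|}\eta(r)\,dr
$$
is $\mathcal{C}^1$, with $\psi(t_0)=0$ and $\psi'(t_0)=s$. Choose $t_1<t_0<t_2<0$ so close that $I=[t_1,t_2]$ does not meet $S$, $\psi'>0$ on $I$, and $t_0$ is the only maximum point of $n+\psi$ in $I$. In particular, $0\le n(t_2)<n(t_0)$.

We claim that
\begin{equation}\label{nomerge}
U_t=U_{t_1}\cap\{g>t\},\quad t\in I.
\end{equation}
All points of the compact set $g^{-1}(I)$ are regular. Near each of them there is a constant vector along which $g$ has a positive derivative and which points strictly into $D$ on $\partial D$. Glue these vectors with smooth nonnegative cutoffs. The forward flow of the resulting field preserves $\oD$, does not decrease $g$, and after a finite time carries $U_{t_1}$ into $\{g>t_2\}$. The image of $U_{t_1}$ is connected and meets $\oO$, so it lies in $U_t$. Any $\bx\in U_{t_1}$ with $g(\bx)>t$ is joined to this image by its trajectory, within $\{g>t\}$. This proves (\ref{nomerge}).

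Thus $g$ takes its values in $I$ on the compact set $K=\overline{U}_{t_1}\setminus U_{t_2}$. Choose $\eps_j\to0$ and solutions $\bu_j$ of (\ref{adjoint}) with $\eps_j\log\|\bu_j\|_{0,U_{t_0}}\to n(t_0)$. Since $n(t_2)<n(t_0)$, the same limit holds with $U_{t_0}\setminus U_{t_2}$ in place of $U_{t_0}$. Let $\bx_j$ maximize over $K$ the function
$$
M_j(\bx)=e^{\psi(g(\bx))/\eps_j}\|\bu_j\|_{0,B(\bx,\eps_j)\cap D}.
$$
On $U_{t_0}\setminus U_{t_2}\subset K$ we have $\psi(g)\ge0$, and this set is covered by $O(\eps_j^{-2})$ balls of radius $\eps_j$ centered in it. Hence
$$
\liminf_j\ \eps_j\log M_j(\bx_j)\ge n(t_0).
$$
On a subsequence, $\bx_j\to\bx_*\in K$. Put $t_*=g(\bx_*)$. By (\ref{nomerge}), $\bx_*\in U_t$ for every $t<t_*$. As $U_t$ is relatively open and $n$ is continuous,
$$
\limsup_j\ \eps_j\log M_j(\bx_j)\le\psi(t_*)+n(t_*).
$$
It follows that $t_*=t_0$. Then $K$ contains $U_{t_1}\cap\{g<t_2\}$, which is a neighborhood of $\bx_*$ in $\oD$.

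\emph{Step 3. Rescaling.}
Set $\bb=\nabla g(\bx_*)$, $D_j=(D-\bx_j)/\eps_j$ and $\bv_j(\bz)=c_j\bu_j(\bx_j+\eps_j\bz)$, where $c_j$ is such that $\|\bv_j\|_{0,B(0,1)\cap D_j}=1$. The function $\psi\circ g$ is $\mathcal{C}^1$ near $\bx_*$, so the maximality of $\bx_j$ gives
\begin{equation}\label{bound}
\|\bv_j\|_{0,B(\bz,1)\cap D_j}\le e^{-s\bb\cdot\bz+o(1)},
\end{equation}
uniformly for bounded $\bz\in\overline{D}_j$. Since $\bx_*\notin\oO$, for large $j$ and all $H^1$ fields $\bv$ supported in a fixed ball we have
\begin{equation}\label{rescaled}
\int_{D_j}w_j\,\sigma(\bv_j):\be(\bv)\,d\bz=0,\qquad
w_j(\bz)=e^{(g(\bx_j+\eps_j\bz)-g(\bx_j))/\eps_j}.
\end{equation}
Here $w_j\to e^{\bb\cdot\bz}$ locally uniformly.

If $\mathrm{dist}(\bx_j,\partial D)/\eps_j\to\infty$, put $\Pi=\R^2$ and $\Phi_j=\mathrm{id}$. Otherwise $\bx_*\in\partial D$. On a subsequence, $\partial D_j$ is then locally a graph that converges in $\mathcal{C}^1$ to a line parallel to the tangent at $\bx_*$, and $D_j$ tends to a half-plane $\Pi$. Its boundary is not orthogonal to $\bb$, because $\bx_*$ is regular. Shifting each line normal to $\partial\Pi$ along itself, we obtain diffeomorphisms $\Phi_j$ that locally map $\Pi$ onto $D_j$ and tend to the identity in $\mathcal{C}^1_{loc}$.

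Let $\chi\in\mathcal{C}_c^\infty(\R^2)$. Taking $\bv=\chi^2\bv_j$ in (\ref{rescaled}) and using (\ref{bound}), we see that $\be(\chi\bv_j)$ is bounded in $L^2(D_j)$. Apply Korn's inequality in $\Pi$ to $(\chi\bv_j)\circ\Phi_j$. The change of variables produces an error $o(1)\|\nabla(\chi\bv_j)\|_{0,D_j}$, which is absorbed. Hence a subsequence of $\bv_j\circ\Phi_j$ converges weakly in $H^1_{loc}(\overline{\Pi})$ and strongly in $L^2_{loc}(\overline{\Pi})$.

By (\ref{bound}) and (\ref{rescaled}), the limit satisfies the hypotheses of Proposition \ref{liouville}. Its norm in $L^2(B(0,1)\cap\Pi)$ is $1$, a contradiction.
\end{pf}

We can now prove the main result.

\begin{theorem}\label{main}
Assume $\lambda\ge0$, (A) and (B). Then (\ref{goal}) holds for all $\ff\in(L^2(D))^2$ and $\bh\in(L^2(\Gamma_N))^2$. For loads $\ff$ that vanish outside $\Omega$, none of these three assumptions is needed.
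\end{theorem}

\begin{pf}
Write $\by^\eps=\by_0^\eps+\by_1^\eps$, where $\by_0^\eps$ solves (\ref{stateeps}) with the loads $1_\Omega\ff$ and $\bh$. Then
\begin{equation}\label{y1}
a_\eps(\by_1^\eps,\bv)=\int_{D\setminus\Omega}\rho_\eps\,\ff\cdot\bv\,d\bx,\quad\forall\bv\in W.
\end{equation}
By Proposition \ref{energy} i), $\by_0^\eps$ satisfies the bound in (\ref{goal}). Let $E:V\to W$ be a bounded extension operator. From (\ref{state}) we obtain, for $\bv\in W$,
$$
a_\eps(\by_0^\eps-E\by,\bv)=\int_\Omega(\rho_\eps-1)\ff\cdot\bv\,d\bx-\int_D(\rho_\eps-1_\Omega)\,\sigma(E\by):\be(\bv)\,d\bx.
$$
The function $(\rho_\eps-1_\Omega)^2/\rho_\eps$ is bounded by $1$ and tends to zero a.e. Taking $\bv=\by_0^\eps-E\by$ and using dominated convergence, we get
\begin{equation}\label{y0}
\en{\by_0^\eps-E\by}\to0.
\end{equation}
So $\by_0^\eps\to\by$ in $H^1(\Omega)$, and the last assertion is proved.

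We claim that there is $\theta\in(0,1/2]$ such that
\begin{equation}\label{dual}
\|\rho_\eps^{1-\theta}\bu_L^\eps\|_{0,D}\le C\quad\hbox{whenever }\|L\|_{V'}\le1.
\end{equation}
On $O_*$, this follows from Proposition \ref{energy} iii). Let $\bx\in\oD\setminus O_*$. By (B) and the continuity of $\omega$, there are $t<m(\bx)$, $\delta>0$ and $\theta\in(0,1/2]$ with
$$
(1-\theta)(g(\bx)+\delta)+\omega(t)/2+\delta<0.
$$
Since $\rho_\eps\le e^{g/\eps}$, Proposition \ref{growth} gives the required bound on $U_t\cap\{g<g(\bx)+\delta\}$, which is a neighborhood of $\bx$ in $\oD$. Cover the compact set $\oD\setminus O_*$ by finitely many such neighborhoods and keep the smallest $\theta$. This proves (\ref{dual}).

By (\ref{adjoint}) and (\ref{y1}),
$$
L(\by_1^\eps|_\Omega)=a_\eps(\bu_L^\eps,\by_1^\eps)=\int_{D\setminus\Omega}\rho_\eps^\theta\,\ff\cdot\rho_\eps^{1-\theta}\bu_L^\eps\,d\bx.
$$
The supremum over $L$ gives $\|\by_1^\eps\|_{1,\Omega}\le C\|\rho_\eps^\theta\ff\|_{0,D\setminus\Omega}$. The right-hand side is at most $C\|\ff\|_{0,D}$, and it tends to zero by dominated convergence.
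\end{pf}

\begin{remark}
The theorem remains true in $\R^d$, $d\geq3$, if (A) is stated with $d$ vectors and no point of $\partial D$ is counted as regular. By Sard's theorem, (B) then holds when $g\in\mathcal{C}^d(\oD)$ and the void consists of interior cavities. Only Proposition \ref{liouville} uses the dimension, and it is now needed only for $\Pi=\R^d$. The bounded field $e^{s\bb\cdot\bx}\bu$ solves a system with constant coefficients whose symbol has the determinant
$$
\mu^{d-1}p^{d-2}\left[(\lambda+2\mu)p^2+\lambda\left(|\bb|^2|\xi|^2-(\bb\cdot\xi)^2\right)\right],
$$
where $p=-s(1-s)|\bb|^2-|\xi|^2+i(1-2s)\bb\cdot\xi$. As $\mathrm{Re}\,p<0$, we have $p^2\notin(-\infty,0]$. For $\lambda\geq0$ the determinant has no real zero $\xi$, and so $\bu=0$.
\end{remark}

The cost behaves differently from the state. It is governed by the number
$$
\Lambda=\sup\left(\{0\}\cup\{2g(\bx)-m(\bx);\ \bx\in\oD\setminus\oO\}\right).
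$$
The argument below adapts the description of small spectral gaps by mountain pass levels in \cite{HKS}.

\begin{proposition}\label{cost}
Let $\lambda>-\mu$.

i) If (A) holds and $2g<m$ in $\oD\setminus\oO$, then (\ref{goal}) holds and $J^\eps\to J$, for all $\ff$ and $\bh$.

ii) If $\Lambda>0$, then $\limsup_{\eps\to0}\eps\log J^\eps\le\Lambda$ for all $\ff$ and $\bh$. If moreover $\ff$ is a nonzero constant vector, then
$$
\lim_{\eps\to0}\eps\log J^\eps=\Lambda.
$$
\end{proposition}

\begin{pf}
Let $\bx\in\oD\setminus\oO$, $\delta>0$ and $0\le\theta\le1/2$. On the neighborhood $G=U_{m(\bx)-\delta}\cap\{g<g(\bx)+\delta\}$ of $\bx$, Proposition \ref{energy} i) gives
\begin{equation}\label{local}
\|\rho_\eps^{1-\theta}\bv\|_{0,G}\le C\exp\left(\frac{(1-\theta)g(\bx)-m(\bx)/2+2\delta}{\eps}\right)\en{\bv},\quad\forall\bv\in W.
\end{equation}

i) The exponent is negative for small $\theta$ and $\delta$. A finite covering of $\oD\setminus O_*$ and Proposition \ref{energy} iii) yield $\|\rho_\eps^{1-\theta}\bv\|_{0,D}\le C\en{\bv}$ for some $\theta>0$. By (\ref{y1}), $\en{\by_1^\eps}\le C\|\rho_\eps^\theta\ff\|_{0,D\setminus\Omega}$. Together with (\ref{y0}), this gives (\ref{goal}) and $\en{\by^\eps-E\by}\to0$. Since $\en{E\by}^2\to\int_\Omega\sigma(\by):\be(\by)\,d\bx$, we can pass to the limit in (\ref{costeps}).

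ii) Use Proposition \ref{energy} i) on $U_{-\delta}$, and (\ref{local}) with $\theta=0$ on a finite covering of the rest of $\oD$. We get $\|\rho_\eps\bv\|_{0,D}\le Ce^{(\Lambda/2+2\delta)/\eps}\en{\bv}$. Hence $\en{\by^\eps}\le Ce^{(\Lambda/2+2\delta)/\eps}$, which proves the upper bound.

Now let $\ff$ be a nonzero constant and let $2g(\bx)>m(\bx)$. For small $\delta$, we have $t=m(\bx)+\delta<g(\bx)$, so $\bx\notin\overline{U}_t$. The function $\zeta$ of Proposition \ref{energy} ii) equals $1$ near $\bx$. Therefore
$$
a_\eps(\by^\eps,\zeta\ff)=|\ff|^2\int_D\rho_\eps\zeta\,d\bx\ge ce^{(g(\bx)-\delta)/\eps},\qquad
\en{\zeta\ff}^2\le Ce^{(t+\delta)/\eps}.
$$
By the Cauchy--Schwarz inequality, $J^\eps\ge\en{\by^\eps}^2\ge ce^{(2g(\bx)-m(\bx)-4\delta)/\eps}$. Taking $\delta$ arbitrarily small and the supremum over $\bx$ gives the lower bound.
\end{pf}

\begin{remark}
Let $\lambda\ge0$ and let $g$ satisfy the smoothness conditions of Remark \ref{hyp}. Suppose that a point where $g=-1$ is separated from $\Omega$ by a closed curve on which $g<-2$. Then, under gravity, $J^\eps$ tends to infinity exponentially while $\by^\eps\to\by$ in $H^1(\Omega)$. By Theorem \ref{main}, the correct limit $J$ is recovered if the work of the volume load is integrated over $\Omega$ only.

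All these results concern a fixed $g$. We do not decide whether (B) can be omitted when $\lambda\ge0$, nor what happens to the cost when $2g\le m$ with equality at some point.
\end{remark}

\section{Examples}

Two examples show that neither the condition $\lambda\ge0$ nor (A) can be removed from Theorem \ref{main}. In both, $g\in\mathcal{C}^\infty(\oD)$ and $\bh=0$.

\bigskip
\textbf{Example 1. Ring with negative Poisson ratio}

Let $-\mu<\lambda<0$, $r=|\bx|$ and $B_R=B(0,R)$. We take $D=B_2$, $\Omega=\{1<r<2\}$ and $\ff=(0,-1)$, with $\Gamma_D$ an arc of $\partial D$. For a constant $g_*>0$ fixed below, let $\mathcal{X}$ be the set of $g\in\mathcal{C}^\infty(\oD)$ such that
\begin{gather*}
g=\log r^2\ \hbox{ for }r\ge\tfrac12,\qquad g<0\ \hbox{ for }r\le\tfrac12,\\
\partial_rg>0\ \hbox{ for }\tfrac14\le r\le\tfrac12,\qquad g(0)>-g_*.
\end{gather*}
It is a nonempty open subset of a closed affine subspace of $\mathcal{C}^\infty(\oD)$, hence a Baire space. Its elements satisfy (A) and (B), by Remark \ref{hyp}.

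\begin{proposition}
If $g_*$ is small enough, then $\limsup_{\eps\to0}\|\by^\eps\|_{1,\Omega}=\infty$ for all $g$ in a residual subset of $\mathcal{X}$.
\end{proposition}

\begin{pf}
Put $N=1/\eps$. We construct solutions that grow exponentially into the void, and then couple one of them to the load near the origin by a small change of $g$.

\emph{Step 1. Growing solutions for the weight $r^{2N}$.}
Identify vectors with complex numbers and set $z=x_1+ix_2=re^{i\vartheta}$, $\kappa=\lambda+\mu\in(0,\mu)$. We have $\sigma(\bY):\be(\bY)=4\kappa(\mathrm{Re}\,\partial_z\bY)^2+4\mu|\partial_{\bar z}\bY|^2$. The equation $\nabla\cdot(r^{2N}\sigma(\bY))=0$ therefore becomes
\begin{equation}\label{complex}
\kappa\,\partial_{\bar z}\left(r^{2N}\mathrm{Re}\,\partial_z\bY\right)+\mu\,\partial_z\left(r^{2N}\partial_{\bar z}\bY\right)=0.
\end{equation}
For real $\alpha,\beta$ with $\beta-\alpha\in\mathbb{Z}$, let $q$ be $r^{\alpha+\beta}e^{i(\alpha-\beta)\vartheta}$ or $i$ times this function. Define
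$$
\bY=z(A_1q+A_2\bar q),\quad
A_1=-\frac{\kappa(\beta+N)}{2\mu\beta(\alpha+1+N)},\quad
A_2=-\frac{\kappa(\alpha+N)}{2\mu\alpha(\beta+1+N)}.
$$
Suppose that
\begin{equation}\label{disp}
A_1(\alpha+1)+A_2(\beta+1)=1.
\end{equation}
Then
\begin{equation}\label{strain}
\mathrm{Re}\,\partial_z\bY=\mathrm{Re}\,q,\qquad
\partial_{\bar z}\bY=(z/\bar z)(A_1\beta q+A_2\alpha\bar q),
\end{equation}
and substitution shows that (\ref{complex}) holds for $z\neq0$.

Since $\kappa<\mu$, there is $\tau>1$ with $\tau+1/\tau=2\mu/\kappa$. For small $\beta_0>0$, put
$$
Q=1+(1+\tau)\beta_0,\qquad\alpha_0=-\tau\beta_0/Q.
$$
Then $-1<\alpha_0+\beta_0<0$ and $(\beta_0+1)/(\alpha_0+1)=Q$. Take $\alpha=N(\alpha_0+t)$ and $\beta=\alpha+\lfloor N(\beta_0-\alpha_0)\rfloor$. As $N\to\infty$, the left-hand side of (\ref{disp}) tends, uniformly for small $|t|$, to
$$
\frac{\kappa}{2\mu}\left(R(t)+\frac1{R(t)}\right),\qquad
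R(t)=-\frac{(\alpha_0+t)(\beta_0+t+1)}{(\beta_0+t)(\alpha_0+t+1)}.
$$
Here $R(0)=\tau>1$ and $R'(0)<0$. By the intermediate value theorem, (\ref{disp}) has a root $t=t_N\to0$ for large $N$. For this root,
$$
A_1\beta\to-\frac{\kappa Q}{2\mu},\qquad A_2\alpha\to-\frac{\kappa}{2\mu Q}.
$$

Describe a strain by the polar components $(e_{rr}+e_{\vartheta\vartheta},\ (e_{rr}-e_{\vartheta\vartheta})/2,\ e_{r\vartheta})$. By (\ref{strain}), those of $\be(\bY)$ are
$$
(2,\ A_1\beta+A_2\alpha,\ 0)\,\mathrm{Re}\,q+(0,\ 0,\ A_1\beta-A_2\alpha)\,\mathrm{Im}\,q.
$$
Two different values of $\beta_0$ give two different values of $Q>1$, and the limits of the corresponding vectors span $\R^3$. With both choices of $q$, we obtain four solutions $\bY_k$. Write their exponents as $\alpha+\beta=-p_kN$. For large $N$, we have $0<p_*\le p_k\le p^*<1$ with fixed $p_*,p^*$. Moreover, for $1/4\le r\le2$ and every symmetric matrix $T$,
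\begin{gather}
|\bY_k|+|\nabla\bY_k|+N^{-1}|\nabla^2\bY_k|\le Cr^{-p_kN},\label{size}\\
\max_k\ r^{p_kN}|T:\be(\bY_k)|\ge c|T|.\label{span}
\end{gather}
We fix $g_*<p_*\log2$.

\emph{Step 2. Reduction.}
For $g\in\mathcal{X}$ we have $m=g$ when $1/4\le r<1$. By (\ref{local}) and Proposition \ref{energy} iii), $\|\rho_\eps\bv\|_{0,D\setminus B_{1/4}}\le C\en{\bv}$. So the load outside $B_{1/4}$ gives a bounded contribution to $\|\by^\eps\|_{1,\Omega}$. From now on, we replace the right-hand side of (\ref{stateeps}) by
$$
F(\bv)=\int_{B_{1/4}}\rho_\eps\,\ff\cdot\bv\,d\bx.
$$

For fixed $\eps$, the state depends continuously on $g$. Hence the sets
$$
\mathcal{X}_M=\{g\in\mathcal{X};\ \|\by^\eps\|_{1,\Omega}\le M\hbox{ for all }\eps\in(0,1]\}
$$
are closed. It suffices to prove that they have empty interior. Suppose that $g$ is interior to $\mathcal{X}_M$. The difference $g-\log r^2$ vanishes to infinite order at $r=1/2$. After cutting it off near this circle, we may assume that $g=\log r^2$ for $r\ge r_0$, with $1/4<r_0<1/2$. Then $\rho_\eps=r^{2N}/2$ for $r_0\le r\le1$. Fix $r_0<r_1<r_2<r_3<1/2$.

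\emph{Step 3. Choice of the perturbation.}
Let $W_0=(H_0^1(B_1))^2\subset W$. Define $\bw\in W_0$ by $a_\eps(\bw,\bv)=F(\bv)$ for all $\bv\in W_0$, and put $T=\rho_\eps\sigma(\bw)$. Since $\rho_\eps\ge e^{-CN}$, the energy bound and interior estimates on balls of radius $1/N$ give $|T|\le e^{CN}$ for $r_2\le r\le r_3$. On the circle of radius $r_*=(r_2+r_3)/2$, the balance of forces gives
$$
\Big|\int_{r=r_*}T\bn\,ds\Big|=\int_{B_{1/4}}\rho_\eps\,d\bx\ge ce^{-g_*N}.
$$
Let $\bx_N$ maximize $|T|e^{-KN|r-r_*|}$ over $r_2\le r\le r_3$, and put $R_N=|\bx_N|$. If the constant $K$ is large enough, the last two bounds force $|R_N-r_*|\le(r_3-r_2)/4$. Hence, for large $N$,
\begin{equation}\label{T}
|T(\bx_N)|\ge ce^{-g_*N},\qquad|T|\le e^K|T(\bx_N)|\ \hbox{ in }B(\bx_N,1/N).
\end{equation}
After dilating this ball to unit size, the coefficient $\rho_\eps/\rho_\eps(\bx_N)$ is bounded below and has bounded derivatives, uniformly in $N$. Korn's inequality and interior estimates, applied to $\bw$ minus a rigid motion, give $|\nabla T|\le CN|T(\bx_N)|$ in $B(\bx_N,1/(2N))$. By (\ref{size}) and (\ref{span}), there is a constant $c_0\in(0,1/2)$ such that one of the fields $\bY=\pm\bY_k$ satisfies, with $p=p_k$,
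\begin{equation}\label{sign}
T:\be(\bY)\ge c|T(\bx_N)|R_N^{-pN}\quad\hbox{in }B'=B(\bx_N,c_0/N).
\end{equation}

Fix a nonzero $\varphi_0\in\mathcal{C}_c^\infty(B_1)$ with $0\le\varphi_0\le1$, and set
$$
\varphi(\bx)=e^{-\sqrt N}\varphi_0\left(N(\bx-\bx_N)/c_0\right),\qquad
\widetilde g=g+\eps\log(1+\varphi).
$$
Then $\widetilde g\to g$ in $\mathcal{C}^\infty(\oD)$, so $\widetilde g\in\mathcal{X}_M$ for large $N$. The new weight is $(1+\varphi)\rho_\eps$, and $F$ is unchanged. We denote the new bilinear form by $\widetilde a_\eps$.

\emph{Step 4. Contradiction.}
Let $\chi$ be a fixed smooth cutoff, supported in $r_0<r<2$ and equal to $1$ for $r_1\le r\le3/2$. By (\ref{size}), $\en{\chi\bY}\le C$. Define $\bu,\widetilde\bu\in\chi\bY+W_0$ by
$$
a_\eps(\bu,\bv)=0,\qquad\widetilde a_\eps(\widetilde\bu,\bv)=0,\quad\forall\bv\in W_0.
$$
They minimize the respective energies, which are therefore bounded. As $\by^\eps-E(\by^\eps|_\Omega)\in W_0$, we have
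$$
|F(\bu)|=|a_\eps(\by^\eps,\bu)|=|a_\eps(E(\by^\eps|_\Omega),\bu)|\le CM.
$$
In the same way, $|F(\widetilde\bu)|\le CM$. On the other hand,
\begin{equation}\label{diff}
F(\bu)-F(\widetilde\bu)=-a_\eps(\bw,\widetilde\bu)=(\widetilde a_\eps-a_\eps)(\bw,\widetilde\bu)=\int_{B'}\varphi\,T:\be(\widetilde\bu)\,d\bx.
\end{equation}

Put $\bd=\widetilde\bu-\chi\bY\in W_0$. Then
$$
\en{\bd}^2\le\widetilde a_\eps(\bd,\bd)=-a_\eps(\chi\bY,\bd)-\int_{B'}\varphi\rho_\eps\,\sigma(\bY):\be(\bd)\,d\bx.
$$
The part of $a_\eps(\chi\bY,\bd)$ over $r<r_1$ is bounded by $Cr_1^{(1-p)N}\en{\bd}$. By (\ref{complex}), the part over $r_1<r<1$ reduces to an integral on $r=r_1$, of modulus at most $Cr_1^{(2-p)N}\|\bd\|_{0,\{r=r_1\}}$. The trace and Korn inequalities in this annulus give $\|\bd\|_{0,\{r=r_1\}}\le Cr_1^{-N}\en{\bd}$. Since $r_1<r_2\le R_N$ and $p\le p^*<1$, we obtain
$$
\en{\bd}\le C\left(r_1^{(1-p)N}+e^{-\sqrt N}R_N^{(1-p)N}\right)=o(N^{-1})R_N^{(1-p)N}.
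$$
Consequently $\int_{B'}|\be(\bd)|\,d\bx=o(N^{-2})R_N^{-pN}$. In $B'$ we have $\widetilde\bu=\bY+\bd$, so (\ref{T}), (\ref{sign}) and (\ref{diff}) yield
$$
CM\ge ce^{-\sqrt N}N^{-2}|T(\bx_N)|R_N^{-pN}\ge ce^{-\sqrt N}N^{-2}e^{(p_*\log2-g_*)N}.
$$
This is impossible for large $N$.
\end{pf}

\bigskip
\textbf{Example 2. Rectangle with a degenerate zero level}

Let $\lambda>-\mu$ be arbitrary, $D=(-1,1)^2$ and $\Omega=(-1,1)\times(-1,0)$, with $\Gamma_D$ the bottom side. Every smooth $g$ satisfies (B) here.

\begin{proposition}
There are $g\in\mathcal{C}^\infty(\oD)$, positive for $x_2<0$ and negative for $x_2>0$, and $\ff\in(L^2(D))^2$, such that $\limsup_{\eps\to0}\|\by^\eps\|_{1,\Omega}=\infty$.
\end{proposition}

\begin{pf}
For $k\ge1$, put $l_k=2^{-k}$ and $\eta_k=l_k^4$, and consider the thin rectangles $K_k=[l_k,l_k+\eta_k]\times[0,l_k]$. Let $G\ge0$ be a smooth function that vanishes exactly on the closed set $\{x_2\le0\}\cup\bigcup_kK_k$. Let $\varphi_k$ be smooth with values in $[0,1]$, positive on $K_k\cap\{x_2>0\}$, and zero for $x_2\le0$ and on the other rectangles. We take
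$$
g=1_{\{x_2<0\}}\,e^{1/x_2}-G-\sum_k\alpha_k\varphi_k,
$$
with numbers $\alpha_k>0$ to be chosen. Define
\begin{gather*}
\ff_k=(\eta_kl_k)^{-1/2}\,1_{K_k}\,(1,0),\\
\bv_k=\left(1-\mathrm{dist}(\bx,K_k)/\eta_k\right)_+(x_2,\ l_k-x_1).
\end{gather*}
Then $\|\ff_k\|_{0,D}=1$ and $\|\be(\bv_k)\|_{0,\Omega}\le C\eta_k$, while $\be(\bv_k)=0$ on all the rectangles.

Korn's inequality in the interior of $\oO\cup K_k$ gives a constant $C_k$ with the following property: for any weight that is at least $1/4$ on this set, the state with load $\ff_k$ has energy norm at most $C_k$. By dominated convergence, there is $\eps_k\in(0,1/k)$ with
$$
C_k^2\int_{D\setminus\Omega}e^{-G/\eps_k}|\be(\bv_k)|^2\,d\bx\le\eta_k^2.
$$
Now choose $\alpha_k\le\eps_k\log2$ so small that the series defining $g$ converges in $\mathcal{C}^\infty(\oD)$. Then $\rho_{\eps_k}\ge1/4$ on $\Omega\cup K_k$, and $\rho_{\eps_k}\le e^{-G/\eps_k}$ in $D\setminus\Omega$.

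Let $\by_k$ be the state for $\eps_k$ and $\ff_k$. Testing (\ref{stateeps}) with $\bv_k$ gives
$$
\tfrac18\eta_k^{1/2}l_k^{3/2}\le a_{\eps_k}(\by_k,\bv_k)\le C\eta_k\left(\|\by_k\|_{1,\Omega}+1\right),
$$
with $C$ independent of $k$. Hence $\|\by_k\|_{1,\Omega}+1\ge c\,2^{k/2}$. The norms of the linear operators $\ff\mapsto\by^{\eps_k}|_\Omega$ are thus unbounded, and the uniform boundedness principle provides the load $\ff$.
\end{pf}

\end{document}
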